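# What Does a Task Code Cost? Tight Bounds for Learning Piecewise Analytic Functions with One Network

Claude

*Autonomous unpublished manuscript*

## Abstract

How many extra examples does a network need when it must also work out which task to perform? Agarwala et al. (2021) proved that wide two-layer networks learn functions given by a globally convergent power series. They deduced that selecting among such tasks with a decision tree of depth $h$ and margin $\gamma$ multiplies the sample complexity by at most $\exp O(h\log(1/\epsilon)/\gamma^2)$. We extend their theorem to functions that branch on $h$ adaptively chosen analytic tests and are otherwise analytic only within distance $\gamma$ of the data. For these functions we determine the overhead up to constants in the exponents:
$$(1+\gamma\sqrt h)^{\Theta(1/\gamma^2)}\,(1/\epsilon)^{\Theta(1/\gamma)}.$$
The upper bound holds for SGD on a finite network, in every dimension and under every distribution. At constant margin it is polynomial in the depth, where the earlier bound was exponential. The lower bound holds for the same wide network, and for the norm of a predictor under any kernel. When $h\ge\gamma^{-2}$, the first factor is necessary for every learning algorithm.

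## 1 Introduction

A system that performs many tasks can be built from separate modules and a rule that routes each input to one of them. It can also be built by training one network on the pooled data. The second approach needs no knowledge of the routing rule, but the network must learn that rule along with the tasks. We study the price of doing so.

Agarwala, Das, Juba, Panigrahy, Sharan, Wang and Zhang (2021) approached this question through analytic functions. Their fundamental theorem (Theorems 1 and 8 there) concerns a function $g$ on the unit sphere given by a power series. Let $\tilde g$ be the univariate series obtained by replacing each coefficient by its magnitude. Then a wide network learns $g$ from $O((\tilde g'(1)+\tilde g(0))^2/\epsilon^2)$ examples. To handle a routing rule, they replace each test by a smooth step and multiply the steps along each path.

This leaves two gaps. The theorem requires a single series that converges over the whole input range, so a singularity far from all the data can make the bound infinite. And multiplying steps makes the costs of successive tests multiply. We close both gaps with one theorem, and show that its bound is the right one.

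### 1.1 Our results

Throughout, $h\ge1$ is an integer, $0<\gamma\le1$, $0<\epsilon\le1/2$, and
$$\Lambda=\frac{\log(1+\gamma\sqrt h)}{\gamma^2}+\frac{\log(1/\epsilon)}{\gamma}.$$

We consider programs that make up to $h$ tests with margin $\gamma$, and then multiply a task by a locally analytic function of $h$ features. If each task is bounded and has complexity at most $M$, then SGD learns the program from $Me^{O(\Lambda)}$ examples (Theorem 1). The number of tasks and the input dimension do not appear. The factor $e^{\Omega(\Lambda)}$ is necessary (Theorem 2). The table compares the overheads.

| Target | Agarwala et al. | This paper |
|---|---|---|
| Function of $h$ features, analytic within $\gamma$ of the data | needs a globally convergent series | $e^{\Theta(\Lambda)}$ |
| Margin tree, $h\le\gamma^{-2}$ | $\exp O\big(h\log(1/\epsilon)/\gamma^2\big)$ | $\exp\Theta\big((\sqrt h+\log(1/\epsilon))/\gamma\big)$ |
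| Margin tree, $h\ge\gamma^{-2}$ | $\exp O\big(h\log(1/\epsilon)/\gamma^2\big)$ | $(2\gamma^2h)^{\Theta(1/\gamma^2)}(1/\epsilon)^{\Theta(1/\gamma)}$ |

In particular, depth and accuracy contribute additively to the exponent, and the power of $1/\epsilon$ is of the same order as for a single test.

### 1.2 Related work

Agarwala et al. (2020, 2021) build on the neural tangent kernel (Jacot et al., 2018; Arora et al., 2019). Our passage from a norm bound to an SGD guarantee is the standard online argument of Cao and Gu (2019) and Ji and Telgarsky (2020). Our contribution is the norm bound and its converse.

For a single halfspace with margin, Shalev-Shwartz et al. (2011) obtained the kernel bound $\exp O(\gamma^{-1}\log(1/(\gamma\epsilon)))$; see also Goel and Klivans (2019). The case $h=1$ of our upper bound is within reach of these univariate methods, and we do not claim it as new. Daniely et al. (2014) proved kernel lower bounds exponential in $1/\gamma$ for one halfspace. We borrow their strategy of symmetrizing down to one variable.

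For several halfspaces and arbitrary labels, the closest work is that of Chandrasekaran et al. (2024). Under a somewhat different margin convention, they learn intersections of $h$ halfspaces from $h^{\mathrm{poly}(\log h/(\epsilon\gamma))}$ examples, and more general $h$-dimensional concepts from $h^{\mathrm{poly}(h/(\epsilon\gamma))}$ examples. We use their idea of smoothing the target and moving the input into a Gaussian density ratio. Koehler and Wu (2025) also treat intersections with a margin, by polynomial approximation and dimension reduction.

For intersections with noiseless labels, specialized algorithms can be faster than our bound (Goel and Klivans, 2019; Patel and Vempala, 2026). Those results do not address general trees or real-valued tasks. Esfandiari and Hajiaghayi (2027) learn halfspace trees on the Boolean cube without a margin, in time subexponential in the dimension.

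Two features of our bound have analogues elsewhere. The rate $\sqrt h/\gamma$ appears, up to logarithms, in quantum estimation of $h$ expectation values (Huggins et al., 2022). An additive cost for accuracy appears in the robust polynomials of Sherstov (2013). We use neither result. The classical tools that we do use are credited where they appear.

## 2 Technical Overview

This section defines the model and states the theorems informally. Appendices A and B contain the formal statements and proofs. We write $S$ for the unit sphere in $\mathbb R^d$ and $|\cdot|$ for Euclidean, Frobenius and Hilbert norms. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.1 Learning piecewise analytic functions

For $g:S\to\mathbb R$, define
$$\|g\|^2=\inf\Big\{\sum_{j\ge0}(j+1)^{3/2}|A_j|^2\ :\ g(x)=\sum_{j\ge0}\langle A_j,x^{\otimes j}\rangle\text{ on }S\Big\}.$$
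In the expansion used by Agarwala et al., $|A_j|$ is at most the $j$th coefficient of $\tilde g$. Hence
$$\|g\|\le\sum_j(j+1)^{3/4}|A_j|\le2\big(\tilde g'(1)+\tilde g(0)\big),$$
so every function covered by their theorem has a correspondingly small norm.

We call $q$ a *feature* if $\|q\|\le1$. For example, $(w\cdot x-\alpha)/2$ is a feature when $|w|,|\alpha|\le1$.

**Definition 1.** An *$(h,\gamma)$-program* on $X\subseteq S$, with task complexity $M$, is a binary tree of depth at most $h$ with the following data.

1. Each internal node $v$ has a feature $q_v$. An input goes right if $q_v(x)>0$ and left otherwise. Every $x\in X$ satisfies $|q_v(x)|\ge\gamma$ at the nodes on its own path.
2. Each leaf $\ell$ has a *task* $f_\ell$, with $\|f_\ell\|^2\le M$ and $|f_\ell|\le1$ on $X$.
3. Each leaf also has a tuple $\mathbf q_\ell$ of $h$ features and a function $G_\ell$ that is holomorphic, with $|G_\ell|\le1$, on
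$$U_\ell=\{\zeta\in\mathbb C^h:\ |\zeta-\mathbf q_\ell(x)|_\infty<\gamma\text{ for some }x\in X\text{ that reaches }\ell\}.$$

On an input $x\in X$ that reaches $\ell$, the program outputs $f(x)=f_\ell(x)\operatorname{Re}G_\ell(\mathbf q_\ell(x))$.

The set $U_\ell$ need not be connected. If the tasks, or the functions $G_\ell$, are bounded by some $B\ge1$ in place of $1$, one approximates $f/B$ to accuracy $\epsilon/B$ and rescales.

**Theorem 1.** (Informal) *A two-layer ReLU network trained by SGD learns every $(h,\gamma)$-program of task complexity $M\ge1$ to excess error $\epsilon$, under any distribution on $X$, from*
$$n=M\,(1+\gamma\sqrt h)^{O(1/\gamma^2)}(1/\epsilon)^{O(1/\gamma)}$$
*examples. Width $O(n^4)$ suffices.*

A tree with a single leaf gives a chain rule with no condition on a radius of convergence at the origin.

**Corollary 1** (Local chain rule). *Let $\|g_1\|,\dots,\|g_h\|\le\beta$ and $0<\rho\le\beta$. Suppose $G$ is holomorphic and bounded by $1$ within $\ell_\infty$ distance $\rho$ of $\{(g_1(x),\dots,g_h(x)):x\in X\}$. Then $\operatorname{Re}G(g_1,\dots,g_h)$ is learned from $e^{O(\Lambda)}$ examples, with $\gamma=\rho/\beta$.*

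To see this, use the features $g_i/\beta$ and the constant task $1$. For instance, $\tanh(w\cdot x)$ is learned from $(1/\epsilon)^{O(1+|w|)}$ examples, whereas the bound in terms of $\tilde g$ is infinite once $|w|\ge\pi/2$.

### 2.2 Task coding via decision trees and soft gates

Taking $G_\ell\equiv1$ and affine tests improves Theorem 4 of Agarwala et al.

**Corollary 2** (Decision trees). *Consider a depth-$h$ tree with splits $w\cdot x>\alpha$, where $|w|,|\alpha|\le1$, and with margin $\gamma$ on $X$. If its leaves carry tasks as in Definition 1 with $M\ge1$, it is learned from $Me^{O(\Lambda)}$ examples. For constant $\gamma$ this is $M\,\mathrm{poly}(h/\epsilon)$.*

Agarwala et al. argue that exponential dependence on the depth is unavoidable. Their hard trees test coordinates of a Boolean vector, so they have $\gamma=d^{-1/2}$ and $h\le\gamma^{-2}$. Corollary 2 shows that exponential growth stops at depth about $\gamma^{-2}$. For shallow trees on Boolean coordinates, their separate bound $d^{O(h)}$ remains the better one.

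The theorem also covers soft routing, as in the mixtures of experts of Jacobs et al. (1991). No margin is needed here.

**Corollary 3** (Mixtures of experts). *Let $\|f_i\|\le1$ and $\|g_i\|\le\beta$ for $i\le k$, where $\beta\ge1$. Then $\sum_if_ie^{g_i}/\sum_ie^{g_i}$ is learned on all of $S$ from $(1+\sqrt k/\beta)^{O(\beta^2)}(1/\epsilon)^{O(\beta)}$ examples.*

Indeed, features are bounded by $2$ on $S$. If each of the $2k$ arguments moves by less than $1$ in the complex plane, the real part of the denominator is at least $\cos(1)\sum_i|e^{g_i}|$. The quotient is then at most $6$ in modulus, and Corollary 1 applies with $\rho=1$ after rescaling.

### 2.3 Smoothing with polynomial noise

We lift the input to a space in which all features are linear. There we add complex, circularly symmetric noise to the input of each leaf. As long as the noise moves each relevant feature by less than $\gamma/2$, the mean value property says that averaging over it leaves the output unchanged.

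Smoothing a bounded function by a Gaussian of variance $1/R$ gives a function of norm $e^{O(R)}$, in any dimension. But plain Gaussian noise and a union bound call for $R\approx\gamma^{-2}\log(h/\epsilon)$, which can be far larger than $\Lambda$. We therefore reweight the Gaussian by the square of a polynomial of degree $O(R)$, which preserves the norm bound. The main step is to find such a polynomial that confines the noise when $R$ is only $O(\Lambda)$. We build it from a compactly supported function of low energy, using the finite speed of waves.

The errors of all the wrong leaves must then be added up. A perceptron argument sorts these leaves into classes, where class $t$ has at most $\binom ht$ members, all at distance $\Omega(\gamma\sqrt t)$ from the input. We shape the tail of the noise to match this count at every scale.

### 2.4 Tightness

**Theorem 2.** (Informal) *For small $\gamma$ and $\epsilon$ and polynomially large dimension, every normalized kernel needs predictors of norm $e^{\Omega(\Lambda)}$ to fit $(h,\gamma)$-programs with $M=1$. The network of Theorem 1 needs $e^{\Omega(\Lambda)}$ examples. If $h\ge\gamma^{-2}$, every algorithm needs $(1+\gamma\sqrt h)^{\Omega(1/\gamma^2)}$ examples.*

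The hard functions fall under both Corollary 1 and Corollary 2, so each of these is tight on its own.

## 3 Conclusion and Future Work

For a wide network, branching and local analyticity have the same worst-case price $e^{\Theta(\Lambda)}$, and combining them costs no more. Our results do not determine the constants in the exponent. Nor do they settle what happens when the hidden units move far from their initialization. Such networks must still pay the depth factor when $h\ge\gamma^{-2}$, but they may avoid the factor $(1/\epsilon)^{\Theta(1/\gamma)}$ on noiseless data. Whether they do so for all programs is an open question.

## A Theoretical Results

### A.1 Kernel learning bounds

Put $\bar x=(x,1)/\sqrt2$. For even $m$, the network is
$$N_W(x)=\frac1{\sqrt m}\sum_{j=1}^m s_j\max(W_j\cdot\bar x,0).$$
For $j\le m/2$, the vectors $W_j(0)$ are independent standard Gaussians, $W_{j+m/2}(0)=W_j(0)$, and $s_j=1=-s_{j+m/2}$. Thus $N_{W(0)}=0$. The $j$th block of the gradient $\nabla N_W(x)$ is $m^{-1/2}s_j\bar x\,\mathbf 1\{W_j\cdot\bar x>0\}$. It follows that $|\nabla N_W(x)|\le1$ and $N_W(x)=\langle W,\nabla N_W(x)\rangle$.

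Given i.i.d. examples $(x_i,y_i)$ for $0\le i<n$, SGD on the absolute loss sets
$$W(i+1)=W(i)-\eta\operatorname{sign}\big(N_{W(i)}(x_i)-y_i\big)\nabla N_{W(i)}(x_i).$$
It outputs $\hat N=N_{W(i)}$ for a uniformly random $i<n$. Expected errors are taken over both the training run and a fresh example.

We use two maps into Hilbert spaces. The first is
$$\Phi(x)=\big((j+1)^{-3/4}x^{\otimes j}\big)_{j\ge0},\qquad\langle\Phi(x),\Phi(x')\rangle=k(x\cdot x'),\qquad k(t)=\sum_{j\ge0}(j+1)^{-3/2}t^j.$$
We have $|\Phi(x)|^2=k(1)<2.7$, and $\|g\|$ is the least $|w|$ such that $g=\langle w,\Phi\rangle$. The second is the tangent map $\Psi_0(x):w\mapsto\bar x\,\mathbf 1\{w\cdot\bar x>0\}$. It takes values in the unit ball of the $L^2$ space of the standard Gaussian measure.

**Fact 1** (Aronszajn, 1950). *Let the maps $\Psi,\Psi'$ have kernels $K,K'$, and suppose that $b^2K-K'$ is positive semidefinite. Then every function $\langle v',\Psi'\rangle$ equals $\langle v,\Psi\rangle$ for some $v$ with $|v|\le b|v'|$.*

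We apply this through the observation that a power series in $x\cdot x'$ with nonnegative coefficients is positive semidefinite.

**Lemma 1.** *If $\|g\|<\infty$, then $g=\langle v,\Psi_0\rangle$ for some $v$ with $|v|\le C\|g\|$.*

*Proof.* With $s=(1+x\cdot x')/2$, the kernel of $\Psi_0$ is
$$\frac s4+\frac{s\arcsin s}{2\pi}=\sum_lc_ls^l.$$
Here all $c_l\ge0$, and $c_l\ge c\,l^{-3/2}$ for even $l\ge2$. The coefficient of $(x\cdot x')^j$ is $\sum_lc_lp_l$, where $p_l=\binom lj2^{-l}$. It is positive for $j=0$.

Let $j\ge1$. The identity $\sum_l\binom ljz^l=z^j/(1-z)^{j+1}$ gives
$$\sum_{l\text{ even}}p_l=1+\tfrac13\big(-\tfrac13\big)^j\ge\tfrac89,\qquad\sum_l(l+1)p_l=4(j+1).$$
By Markov's inequality, the even $l$ in $[2,8(j+1)]$ carry weight at least $8/9-1/2$. So the coefficient is at least $c(j+1)^{-3/2}$, and Fact 1 applies. ∎

The next statement is the theorem of Agarwala et al. in our norm. We prove it in order to fix the algorithm and the width.

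**Proposition 1.** *Let $(x,y)$ have any distribution on $S\times\mathbb R$ with $\mathbb E|y|<\infty$. If $\eta=\epsilon$, $n\ge C\|g\|^2/\epsilon^2$ and $m\ge Cn^4$, then*
$$\mathbb E|\hat N(x)-y|\le\mathbb E|g(x)-y|+\epsilon.$$

*Proof.* Take $v$ from Lemma 1, put $V=|v|$, and let $W_j^*=W_j(0)+s_jv(W_j(0))/\sqrt m$. Then $\mathbb E|W^*-W(0)|^2=V^2$. For fixed $x$, the number $\langle W^*,\nabla N_{W(0)}(x)\rangle$ is an average of $m/2$ independent variables with mean $g(x)$ and variance at most $V^2$.

During training each $W_j$ moves by at most $\kappa=\eta n/\sqrt m$. Its activation on $x$ can therefore change only if $|W_j(0)\cdot\bar x|\le\kappa$. This event has probability at most $\kappa$, and on it $|W_j^*\cdot\bar x|\le\kappa+|v(W_j(0))|/\sqrt m$. Since $x_i$ is independent of $W(0)$, Cauchy–Schwarz gives
$$\mathbb E\big|\langle W^*,\nabla N_{W(i)}(x_i)\rangle-g(x_i)\big|\le\Delta:=V\sqrt{2/m}+\sqrt m\,\kappa^2+V\sqrt\kappa.$$

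Step $i$ is a subgradient step for the convex 1-Lipschitz function $L_i(W)=|\langle W,\nabla N_{W(i)}(x_i)\rangle-y_i|$. Expanding $|W(i+1)-W^*|^2$ and telescoping gives
$$\sum_{i<n}\big(L_i(W(i))-L_i(W^*)\big)\le\frac{|W^*-W(0)|^2}{2\eta}+\frac{\eta n}2.$$
Now $\mathbb EL_i(W(i))$ is the expected error of $N_{W(i)}$. So the excess error is at most $V^2/(2\epsilon n)+\epsilon/2+\Delta$. The first term is at most $\epsilon/4$ once $n\ge2V^2/\epsilon^2$. In that case
$$\Delta\le\epsilon\big(\sqrt{2n/m}+n^2m^{-1/2}+nm^{-1/4}\big)\le\epsilon/4$$
for $m\ge Cn^4$. ∎

### A.2 The norm of a smoothed function

For the rest of Appendix A, set
$$R=1024\Lambda,\qquad\mu=\mathcal N(0,I/R)\text{ on }\mathbb R^N.$$
No estimate will depend on $N$. We write $\|\cdot\|_p$ for the $L^p(\mu)$ norm, and $\psi=\sum_j\psi_j$ for the decomposition of $\psi\in L^2(\mu)$ by Hermite degree.

**Fact 2** (see Janson, 1997). *The operator $\mathcal L=-\Delta+Rz\cdot\nabla$ satisfies $\mathcal L\psi_j=Rj\,\psi_j$. If $\psi$ is a polynomial, then*
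$$\int|\nabla^r\psi|^2d\mu=R^r\sum_jj(j-1)\cdots(j-r+1)\|\psi_j\|_2^2.$$
*For $r=1$ this also holds for Lipschitz $\psi$, and the gradients of the Hermite partial sums converge to $\nabla\psi$ in $L^2(\mu)$. Every polynomial $P$ satisfies $\|P\|_4\le3^{(\deg P)/2}\|P\|_2$.*

**Lemma 2.** *Let $u(x)$ be the orthogonal projection of $\Phi(x)$ onto a finite-dimensional subspace, identified isometrically with a subspace of $\mathbb R^N$. Let $F:\mathbb R^N\to[-1,1]$ be measurable, let $Q$ be a polynomial of degree at most $p$, and put*
$$I(u)=\int F(u+z)Q(z)\,d\mu(z).$$
*Then every $g$ satisfies $\|g\cdot(I\circ u)\|\le2^{(p+1)/2}e^{32R}\|Q\|_2\,\|g\|$.*

*Proof.* A change of variables gives
$$I(u)=\int F(y)\,Q(y-u)\,e^{Ru\cdot y-Ru\cdot u/2}\,d\mu(y).$$
So $I$ is entire, and $I(u)=\sum_r\langle T_r,u^{\otimes r}\rangle$ with $T_r=\nabla^rI(0)/r!$.

Each entry of $\nabla^rI(0)$ is the integral of $F$ against a polynomial of degree at most $p+r$. To compute it, we may replace $F$ by its projection $\bar F$ onto such polynomials. This gives $\nabla^rI(0)=\int\nabla^r\bar F\,Q\,d\mu$. Since $\|\bar F\|_2\le1$, Cauchy–Schwarz and Fact 2 yield
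$$|T_r|^2\le\frac{R^r}{r!}\binom{p+r}r\|Q\|_2^2\le\frac{2^p(2R)^r}{r!}\|Q\|_2^2.$$
Restricting $T_r$ to the subspace can only decrease its norm.

Next let $b_j=(j+1)^{-3/2}$. In each term of $\sum_ib_ib_{j-i}$ one index is at least $j/2$, so this sum is at most $2\cdot2^{3/2}k(1)\,b_j\le16b_j$. By induction, $16^rk-k^{r+1}$ has nonnegative coefficients.

Write $g=\langle w,\Phi\rangle$ with $|w|=\|g\|$. With $T_r$ restricted to the subspace,
$$g(x)\langle T_r,u(x)^{\otimes r}\rangle=\langle w\otimes T_r,\Phi(x)^{\otimes(r+1)}\rangle.$$
By Fact 1 this function has norm at most $4^r|T_r|\,\|g\|$. Sum over $r$, using the Cauchy–Schwarz bound $\sum_r\sqrt{a^r/r!}\le\sqrt2\,e^a$ with $a=32R$. ∎

### A.3 Polynomials concentrated near an intersection of slabs

Put $\delta=\gamma/8$. In this subsection,
$$K=\{z\in\mathbb R^N:|a_i\cdot z|\le\delta\text{ for }1\le i\le p\},\qquad p\le4h,\qquad|a_i|\le1.$$
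The vectors $a_i$ may be correlated in any way, and $\mu(K)$ may be exponentially small in $h$. We first show that $K$ nevertheless supports a function of low energy.

**Lemma 3.** *There is a Lipschitz function $\psi$, vanishing outside $K$, with $\|\psi\|_2=1$ and $\int|\nabla\psi|^2d\mu\le R^2/2$.*

*Proof.* Discard zero vectors and normalize the other $a_i$, which can only shrink $K$. Define
$$\chi(s)=\begin{cases}1&|s|\le\delta/2,\\ \sin(\pi|s|/\delta)&\delta/2\le|s|\le\delta,\\0&|s|\ge\delta,\end{cases}\qquad\psi(z)=\prod_i\chi(a_i\cdot z).$$
We normalize $\psi$ at the end. Let $V=-2\log\chi$ on $(-\delta,\delta)$, and let $U(z)=\sum_iV(a_i\cdot z)$. In the interior of $K$ we have $\psi^2=e^{-U}$. Also
$$V''\chi^2=2\pi^2\delta^{-2}\,\mathbf 1\{\delta/2<|s|<\delta\}\quad\text{almost everywhere on }(-\delta,\delta).$$

The function $\psi^2$ has a bounded Lipschitz gradient and is nonincreasing along rays from the origin. Gaussian integration by parts gives
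$$\int_K(|\nabla U|^2-\Delta U)\psi^2d\mu=\int\Delta(\psi^2)\,d\mu=R\int z\cdot\nabla(\psi^2)\,d\mu\le0.$$
Therefore
$$\int|\nabla\psi|^2d\mu=\frac14\int_K|\nabla U|^2\psi^2d\mu\le\frac14\sum_i\int_KV''(a_i\cdot z)\,\psi^2d\mu.$$

Fix $i$. Let $\phi$ be the density of $\mathcal N(0,1/R)$, and put
$$\nu(s)=\mathbb E_\mu\Big[\prod_{j\ne i}\chi^2(a_j\cdot z)\ \Big|\ a_i\cdot z=s\Big].$$
The function $\chi$ is even and log-concave, and marginals of log-concave functions are log-concave (Prékopa, 1973). So $\nu$ is even and log-concave, hence nonincreasing in $|s|$. Moreover $\phi(s+\delta/2)\le e^{-R\delta^2/8}\phi(s)$ for $s\ge0$. It follows that
$$\int_KV''(a_i\cdot z)\psi^2d\mu=\frac{2\pi^2}{\delta^2}\int_{\delta/2<|s|<\delta}\nu\phi\le\frac{2\pi^2}{\delta^2}e^{-R\delta^2/8}\int_{|s|<\delta/2}\nu\phi\le\frac{2\pi^2}{\delta^2}e^{-R\delta^2/8}\|\psi\|_2^2.$$

Finally let $y=R\delta^2/16=\gamma^2\Lambda$. Then $y\ge\log(1+\delta\sqrt p)$, so $\delta\sqrt p\le e^y-1\le ye^y$. Hence
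$$\frac{\int|\nabla\psi|^2d\mu}{\|\psi\|_2^2}\le\frac{\pi^2p}{2\delta^2}e^{-2y}\le\frac{\pi^2y^2}{2\delta^4}=\frac{\pi^2}{512}R^2\le\frac{R^2}2.\qquad∎$$

To turn $\psi$ into a polynomial, we use the wave method of Cheeger, Gromov and Taylor (1982). Put
$$\psi^\tau=\sum_j\cos\big(\tau\sqrt{Rj}\big)\psi_j,$$
so that $\|\psi^\tau\|_2\le1$. The next lemma is the usual finite propagation speed, with its usual energy proof.

**Lemma 4.** *If $|\tau|<s$, then $\psi^\tau=0$ almost everywhere on $E_s=\{z:\operatorname{dist}(z,K)\ge s\}$.*

*Proof.* We may assume $\tau\ge0$. Let $\varrho=\min(\operatorname{dist}(\cdot,K),s)$ and $\lambda>0$. Let $w(\tau,z)$ be a finite partial sum of the series for $\psi^\tau$, so that $\partial_\tau^2w=-\mathcal Lw$. Define
$$\mathcal E(\tau)=\int e^{\lambda\varrho}\big((\partial_\tau w)^2+|\nabla w|^2\big)d\mu.$$
Integration by parts and $|\nabla\varrho|\le1$ give
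$$\mathcal E'=-2\lambda\int e^{\lambda\varrho}\,\partial_\tau w\,\nabla\varrho\cdot\nabla w\,d\mu\le\lambda\mathcal E.$$
Thus $\int_{E_s}(\partial_\tau w)^2d\mu\le e^{\lambda(\tau-s)}\mathcal E(0)$.

By Fact 2 we may pass to the full series. Since $\varrho=0$ on $K$ and $\nabla\psi=0$ off $K$, we obtain
$$\int_{E_s}(\partial_\tau\psi^\tau)^2d\mu\le e^{\lambda(\tau-s)}\int|\nabla\psi|^2d\mu.$$
Letting $\lambda\to\infty$ shows that $\partial_\tau\psi^\tau$ vanishes on $E_s$ for all $\tau<s$. So does $\psi^0=\psi$, and the claim follows by integrating in $\tau$. ∎

Let $T=\min(h,\lfloor256/\gamma^2\rfloor)$. We record that
$$\frac{\sqrt T}{\gamma}\log\frac{eh}T\le C\,\frac{\log(1+\gamma\sqrt h)}{\gamma^2}\le C\Lambda.\tag{1}$$
If $\gamma\sqrt h\le16$, then $T=h$, and (1) follows from $y\le C\log(1+y)$ on $[0,16]$. Otherwise it follows from $\sqrt T\le16/\gamma$ and $eh/T\le\gamma^2h$.

**Lemma 5.** *There is a real polynomial $P$ of degree at most $C\Lambda$, with $\|P\|_2=1$, such that*
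$$\int_{\operatorname{dist}(z,K)\ge\gamma\sqrt t/4}P^2\,d\mu\le\frac\epsilon4\Big(\frac t{2eh}\Big)^t\qquad\text{for }t=1,\dots,T.$$

*Proof.* We average the waves $\psi^\tau$ against a product of sinc functions, in the manner of Ingham (1934). Here $\operatorname{sinc}y=(\sin y)/y$. For $0\le j\le J=\lfloor\log_4T\rfloor$, put
$$s_j=2^j\gamma/4,\qquad n_j=\big\lceil4^{j+1}\log(2eh/4^j)\big\rceil,\qquad n_*=\lceil\log(32/\epsilon)\rceil,$$
and define
$$\xi(\tau)=\operatorname{sinc}(e\tau/s_0)^{n_*}\prod_{j=0}^J\operatorname{sinc}(e\tau/s_j)^{n_j}.$$

Given $t\le T$, choose $j$ with $4^j\le t<4^{j+1}$. Then $\gamma\sqrt t/4\ge s_j$ and $n_j\ge t\log(2eh/t)$. Therefore
$$|\xi(\tau)|\le e^{-n_*-n_j}\le\frac\epsilon{32}\Big(\frac t{2eh}\Big)^t\qquad\text{whenever }|\tau|\ge\gamma\sqrt t/4.\tag{2}$$

The function $\xi$ is the characteristic function of a sum of independent uniform variables. That sum is bounded in absolute value by
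$$B_0=\frac{en_*}{s_0}+\sum_{j\le J}\frac{en_j}{s_j}\le\frac C\gamma\Big(\log\frac1\epsilon+\sum_{j\le J}2^j\log\frac{2eh}{4^j}\Big)\le\frac C\gamma\Big(\log\frac1\epsilon+\sqrt T\log\frac{eh}T\Big)\le C\Lambda.$$
For the middle inequality, write $\log(2eh/4^j)=\log(2eh/4^J)+(J-j)\log4$ and sum the geometric series. The last inequality is (1). In particular $|\xi(\tau)-1|\le B_0|\tau|$.

Let $B=2(B_0+R)$ and $\omega(\tau)=\frac{3B}{2\pi}\operatorname{sinc}(B\tau)^4$. This is a probability density, and $\operatorname{sinc}^4y\le\min(1,y^{-4})$ gives $\int|\tau|\omega\le1/B$. Define
$$\varphi(\lambda)=\int\xi(\tau)\omega(\tau)\cos(\lambda\tau)\,d\tau.$$
The Fourier transform of $\xi\omega$ is supported in $[-B_0-4B,\,B_0+4B]$, so $\varphi$ vanishes outside this interval. For $|\lambda|\le R$ we have $|\varphi(\lambda)-1|\le(B_0+R)/B=1/2$.

Now set
$$P_0=\int\xi(\tau)\omega(\tau)\,\psi^\tau d\tau=\sum_j\varphi\big(\sqrt{Rj}\big)\psi_j.$$
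This is a polynomial of degree at most $(B_0+4B)^2/R\le C\Lambda$. By Lemma 3 and Fact 2, $\sum_jj\|\psi_j\|_2^2\le R/2$. Hence $\sum_{j\le R}\|\psi_j\|_2^2\ge1/2$, and so $\|P_0\|_2^2\ge1/8$.

By Lemma 4, $\|P_0\mathbf 1_{E_s}\|_2\le\sup_{|\tau|\ge s}|\xi(\tau)|$. By (2), the polynomial $P=P_0/\|P_0\|_2$ has the stated properties. ∎

### A.4 Counting the leaves near an input

Fix an $(h,\gamma)$-program. Write each of its finitely many features as $\langle w,\Phi\rangle$ with $|w|\le1$. Identify the span of these vectors with $\mathbb R^D$, and let $u(x)$ be the projection of $\Phi(x)$ onto it. Each feature is then $w\cdot u(x)$, and $|u(x)|<2$.

The *path vectors* of a leaf $\ell$ are $w_v$ for each node $v$ where the path to $\ell$ turns right, and $-w_v$ for each node where it turns left. Put
$$\mathcal C_\ell(s)=\{u\in\mathbb R^D:a\cdot u\ge s\text{ for every path vector }a\text{ of }\ell\}.$$
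Call $\ell$ *live* if some $x\in X$ reaches it. For such an $x$ we have $u(x)\in\mathcal C_\ell(\gamma)$.

The next lemma combines the perceptron bound (Novikoff, 1962) with the encoding of a path by the positions of mistakes (as in Ben-David et al., 2009).

**Lemma 6.** *Fix $x\in S$. The live leaves can be given indices $t(\ell)\in\{0,\dots,T\}$ such that:*

1. *at most $\binom ht$ leaves have index $t$;*
2. *only the leaf reached by $x$ can have index $0$;*
3. *$\operatorname{dist}\big(u(x),\mathcal C_\ell(\gamma/4)\big)\ge\gamma\sqrt{t(\ell)}/4$.*

*In particular, there are at most $e^{C\Lambda}$ live leaves.*

*Proof.* Walk from the root to $\ell$ while maintaining a vector $b$, initially $u(x)$. At node $v$, predict "right" if $w_v\cdot b>0$ and "left" otherwise. If the prediction is wrong, the path vector $a$ at $v$ satisfies $a\cdot b\le0$, and we replace $b$ by $b+\gamma a/4$. Let $t(\ell)$ be the number of mistakes.

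The set of depths at which mistakes occur determines the whole walk, and hence determines $\ell$. A walk without mistakes follows the path of $x$. This proves items 1 and 2.

For $y\in\mathcal C_\ell(\gamma/4)$, each update satisfies
$$|y-b-\gamma a/4|^2\le|y-b|^2-\tfrac\gamma2\,a\cdot(y-b)+\tfrac{\gamma^2}{16}\le|y-b|^2-\tfrac{\gamma^2}{16}.$$
So $|y-u(x)|^2\ge t(\ell)\gamma^2/16$, which is item 3. For a live leaf we may take $|y|<2$, which gives $t(\ell)\le256/\gamma^2$ and thus $t(\ell)\le T$.

The number of live leaves is therefore at most $\sum_{t\le T}\binom ht\le(eh/T)^T$. This is at most $e^{C\Lambda}$, by (1) and $\sqrt T\le16/\gamma$. ∎

### A.5 Learnability of piecewise analytic programs

**Theorem 3** (formal version of Theorem 1). *Let $f$ be computed on $X$ by an $(h,\gamma)$-program with task complexity $M$.*

*(a) There is a function $f^*:S\to\mathbb R$ with $|f^*-f|\le\epsilon$ on $X$ and $\|f^*\|^2\le Me^{C\Lambda}$.*

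*(b) Let $M\ge1$, and let $(x,y)$ have any distribution on $X\times\mathbb R$ with $\mathbb E|y|<\infty$. If $\eta=\epsilon/2$, $n\ge Me^{C\Lambda}$ and $m\ge Cn^4$, then*
$$\mathbb E|\hat N(x)-y|\le\mathbb E|f(x)-y|+\epsilon.$$

*Proof.* Part (b) follows from part (a) and Proposition 1, each applied with accuracy $\epsilon/2$. The factor $C/\epsilon^2$ is absorbed because $e^\Lambda\ge1/\epsilon\ge2$. We prove part (a).

**Construction.** Identify $\mathbb C^D$ with $\mathbb R^{2D}$, and extend the dot product bilinearly. Fix a live leaf $\ell$. Its *relevant vectors* are its path vectors and the $h$ vectors representing $\mathbf q_\ell$, so there are at most $2h$ of them. Let $A_\ell$ be the matrix whose rows are the latter $h$ vectors, so that $\mathbf q_\ell(x)=A_\ell u(x)$. Put
$$K_\ell=\{z\in\mathbb C^D:|a\cdot\operatorname{Re}z|\le\gamma/8\text{ and }|a\cdot\operatorname{Im}z|\le\gamma/8\text{ for all relevant }a\}.$$
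This is an intersection of at most $4h$ slabs. On it, $|a\cdot z|\le\gamma/4$ for all relevant $a$.

Take $P_\ell$ from Lemma 5 for the set $K_\ell$. Let $z$ have law $P_\ell^2\,d\mu$, and let $\theta$ be independent and uniform on $[0,2\pi)$. Define
$$F_\ell(\zeta)=\begin{cases}\operatorname{Re}G_\ell(A_\ell\zeta)&\text{if }\operatorname{Re}\zeta\in\mathcal C_\ell(\gamma/2)\text{ and }A_\ell\zeta\in U_\ell,\\0&\text{otherwise,}\end{cases}$$
and
$$I_\ell(u)=\mathbb E\,F_\ell(u+e^{\mathrm i\theta}z),\qquad f^*(x)=\sum_{\ell\text{ live}}f_\ell(x)\,I_\ell(u(x)).$$

**The norm.** Since $\mu$ is rotation invariant, $e^{\mathrm i\theta}z$ has density $Q_\ell(\zeta)=\mathbb E_\theta P_\ell(e^{-\mathrm i\theta}\zeta)^2$ with respect to $\mu$. This is a real polynomial on $\mathbb R^{2D}$ of degree at most $C\Lambda$. By Fact 2, $\|Q_\ell\|_2\le\|P_\ell\|_4^2\le e^{C\Lambda}$. By Lemma 2, each term of $f^*$ has norm at most $\sqrt M e^{C\Lambda}$. By Lemma 6, there are at most $e^{C\Lambda}$ terms.

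**The correct leaf.** Let $x\in X$ reach $\ell$, and write $u=u(x)$. Suppose that $\operatorname{dist}(z,K_\ell)<\gamma/4$. Then $|a\cdot z|<\gamma/2$ for every relevant $a$. For each complex $\lambda$ with $|\lambda|\le1$, it follows that
$$\operatorname{Re}(u+\lambda z)\in\mathcal C_\ell(\gamma/2),\qquad|A_\ell(u+\lambda z)-\mathbf q_\ell(x)|_\infty<\gamma/2.$$
So on the closed unit disc, $F_\ell(u+\lambda z)$ is the real part of the holomorphic function $\lambda\mapsto G_\ell(A_\ell(u+\lambda z))$. Its average over the unit circle is exactly $\operatorname{Re}G_\ell(\mathbf q_\ell(x))$.

By Lemma 5 with $t=1$, the remaining values of $z$ have probability at most $\epsilon/4$. Hence
$$|I_\ell(u)-\operatorname{Re}G_\ell(\mathbf q_\ell(x))|\le\epsilon/2.\tag{3}$$

**The other leaves.** Let $x\in S$ and $u=u(x)$. Let $\ell$ be a live leaf that $x$ does not reach, with index $t\ge1$ from Lemma 6. Write $z=z_0+z_1$, where $z_0$ is the point of $K_\ell$ nearest to $z$.

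If $F_\ell(u+e^{\mathrm i\theta}z)\ne0$, then $u+\operatorname{Re}(e^{\mathrm i\theta}z)\in\mathcal C_\ell(\gamma/2)$. Since $|a\cdot z_0|\le\gamma/4$ for all path vectors $a$, we get $u+\operatorname{Re}(e^{\mathrm i\theta}z_1)\in\mathcal C_\ell(\gamma/4)$. Lemma 6 then forces
$$\operatorname{dist}(z,K_\ell)=|z_1|\ge\gamma\sqrt t/4.$$
Lemma 5 bounds the probability of this event. Summing over all live leaves that $x$ does not reach,
$$\sum_\ell|I_\ell(u)|\le\frac\epsilon4\sum_{t=1}^T\binom ht\Big(\frac t{2eh}\Big)^t\le\frac\epsilon4\sum_{t\ge1}2^{-t}=\frac\epsilon4.\tag{4}$$
All tasks are bounded by $1$ on $X$, so (3) and (4) give $|f^*-f|\le\epsilon$ there. ∎

**Remark 1** (Margin violations). Inequality (4) holds on all of $S$. If the tasks are bounded by $1$ on $S$, it gives $|f^*|\le1+\epsilon$ everywhere. For any distribution on $S\times[-1,1]$ and measurable $X$, the same network therefore achieves
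$$\mathbb E|\hat N(x)-y|\le\mathbb E\big[\mathbf 1_X(x)\,|f(x)-y|\big]+2\Pr[x\notin X]+\epsilon.$$

## B Lower Bounds

Call $f:X\to\{\pm1\}$ *elementary* if $X$ is finite and $f$ is a function of the signs of at most $h$ affine features $q_i$, with $|q_i|\ge\gamma$ on $X$.

An elementary function is an $(h,\gamma)$-program with $M=1$ in two ways. It is a decision tree with constant leaves. It is also a program without branching, whose function $G(\zeta)$ depends only on the signs of the $\operatorname{Re}\zeta_i$ and so is locally constant.

**Theorem 4** (formal version of Theorem 2). *There are constants $c,C>0$ such that the following hold whenever $\gamma,\epsilon\le c$ and $d\ge h+C\Lambda/\gamma^2$.*

*(a) For every map $\Psi$ from $S$ to the unit ball of a Hilbert space, there are an elementary $f$ and a distribution on its domain such that*
$$\mathbb E|\langle v,\Psi(x)\rangle-f(x)|>2\epsilon\qquad\text{for all }|v|\le e^{c\Lambda}.$$

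*(b) There are an elementary $f$ and a distribution such that SGD with labels $y=f(x)$ has $\mathbb E|\hat N(x)-f(x)|>\epsilon$ whenever $\eta n\le e^{c\Lambda}$ and $m\ge(\eta n)^4/\epsilon^2$.*

*(c) If $h\ge\gamma^{-2}$, any algorithm that achieves expected error below $1/2$ for all elementary functions and distributions needs at least $\frac12(1+\gamma\sqrt h)^{1/(16\gamma^2)}$ examples.*

The width condition in (b) holds for the choices $\eta=\epsilon/2$ and $m\ge n^4$ of Theorem 3. We begin with a case of the classical two-constants estimate.

**Lemma 7.** *Let $0<a\le1/60$ and $0<b\le A$. Suppose a polynomial $H$ satisfies $|H|\le A$ on the unit circle and $|H|\le b$ on $[a^2,1/4]$. Then $|H(z)|\le b(A/b)^{30a}$ for $|z|\le4a^2$.*

*Proof.* Let $\zeta=\zeta(z)$ be the increasing affine map that takes $[a^2,1/4]$ onto $[-1,1]$. Put $\Gamma(z)=\log|\zeta+\sqrt{\zeta^2-1}|$, with the branch for which $\Gamma\ge0$. This function is continuous, vanishes on the interval, and is harmonic elsewhere. On the unit circle, $\Gamma\ge\log|\zeta|\ge\log6>1$. By the maximum principle,
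$$\log|H|\le\log b+\Gamma\log(A/b)$$
throughout the disc. For $|z|\le4a^2$ we have $|\zeta+1|\le80a^2$. Hence $\Gamma(z)\le80a^2+\sqrt{80a^2(2+80a^2)}\le30a$. ∎

**Lemma 8.** *Let $\epsilon\le c$ and $B\ge1$. Let $k$ be an integer with $1\le k\le\min(h,(240\gamma)^{-2})$, and let $d\ge k+\gamma^{-2}\log(2Bk/\epsilon)$. Let $\Psi$ map $S$ into the unit ball of a Hilbert space. Suppose that every elementary function is uniformly within $2\epsilon$, on its domain, of some $\langle v,\Psi\rangle$ with $|v|\le B$. Then*
$$\log B\ge\frac{k+\log(1/\epsilon)}{1920\,\gamma\sqrt k}.$$

*Proof.* Put $a=4\gamma\sqrt k\le1/60$ and $l=\lceil8a^{-2}\log(2Bk/\epsilon)\rceil$. Then $kl\le d$, and we work in the first $kl$ coordinates.

Split $\sigma\in\{\pm1\}^{kl}$ into $k$ blocks of length $l$, with block means $\bar\sigma_1,\dots,\bar\sigma_k$. Call $\sigma$ *good* if $|\bar\sigma_i|\ge a/2$ for all $i$. For $\pi\in\{\pm1\}^{kl}$, write $\pi\sigma$ for the coordinatewise product, and define
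$$f_\pi\big(\pi\sigma/\sqrt{kl}\big)=\prod_{i=1}^k\operatorname{sign}\bar\sigma_i\qquad(\sigma\text{ good}).$$
This function is elementary. Indeed, the feature $\frac1{2\sqrt l}\sum_{j\in\text{block }i}\pi_jx_j$ takes the value $\bar\sigma_i/(2\sqrt k)$, whose magnitude is at least $\gamma$.

Let $v_\pi$ approximate $f_\pi$ as in the hypothesis, and put
$$F(\sigma)=\mathbb E_\pi\big\langle v_\pi,\Psi\big(\pi\sigma/\sqrt{kl}\big)\big\rangle.$$
For good $\sigma$, the value $F(\sigma)$ is within $2\epsilon$ of $\prod_i\operatorname{sign}\bar\sigma_i$. Since $F$ is a convolution, its Walsh coefficients are $\hat F(J)=\langle\hat v(J),\hat\Psi(J)\rangle$. Cauchy–Schwarz and Parseval give $\sum_J|\hat F(J)|\le B$.

Draw $s\in\{\pm1\}^k$ uniformly. Given $s$, draw the coordinates of $\sigma$ independently, with mean $ts_i$ in block $i$. Then
$$p(t):=\mathbb E[s_1\cdots s_kF(\sigma)]=\sum_J\hat F(J)\,t^{|J|},$$
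where $J$ ranges over the sets that meet every block in an odd number of coordinates. So $p$ is bounded by $B$ on the unit disc, vanishes to order at least $k$ at $0$, and is either even or odd.

Let $t\in[a,1/2]$. By Hoeffding's inequality, $s_i\bar\sigma_i\ge a/2$ for all $i$ except with probability $ke^{-la^2/8}\le\epsilon/(2B)$. Since $|F|\le B$, we get $|p(t)-1|\le3\epsilon$.

Define the polynomial $H$ by $H(t^2)=p(t)^2$. It is bounded by $B^2$ on the unit disc and vanishes to order at least $k$ at $0$. On $[a^2,1/4]$ it satisfies $|H-1|\le7\epsilon$.

Lemma 7 with $A=4B^2$ and $b=4$ gives $|H|\le4B^{60a}$ on $|z|\le4a^2$. By the Schwarz lemma,
$$\tfrac14\le H(a^2)\le4^{1-k}B^{60a}.$$
Lemma 7 applied to $H-1$, with $A=2B^2$ and $b=7\epsilon$, gives
$$1=|H(0)-1|\le(7\epsilon)^{1-30a}(2B^2)^{30a}\le\sqrt{14\epsilon}\,B^{60a}.$$
Multiplying the two estimates yields $B^{120a}\ge4^{k-2}(14\epsilon)^{-1/2}\ge4^k\epsilon^{-1/4}$ for small $\epsilon$. Take logarithms and substitute $a=4\gamma\sqrt k$. ∎

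*Proof of Theorem 4.* Write $\Lambda=\Lambda_1+\Lambda_2$, where $\Lambda_1=\gamma^{-2}\log(1+\gamma\sqrt h)$ and $\Lambda_2=\gamma^{-1}\log(1/\epsilon)$.

**Part (c).** Let $r=\lfloor1/(16\gamma^2)\rfloor\ge1/(32\gamma^2)$, and let
$$X=\{\mathbf 1_J/\sqrt r:\ J\subseteq\{1,\dots,h\},\ |J|=r\}.$$
The features $\frac12\big(x_i-\frac1{2\sqrt r}\big)$ have magnitude $1/(4\sqrt r)\ge\gamma$ on $X$, and their signs determine the point. So every $f:X\to\{\pm1\}$ is elementary. Since $\gamma\sqrt h\ge1$,
$$|X|\ge(h/r)^r\ge(4\gamma\sqrt h)^{2r}\ge e^{\Lambda_1/16}.$$
Choose $f$ uniformly at random, and let $x$ be uniform on $X$. After at most $|X|/2$ examples, at least half of the points are unseen. Any prediction has expected error at least $1$ on each unseen point. So for some $f$ the expected error is at least $1/2$.

**Part (a).** Let $B=e^{c\Lambda}$ with $c$ small.

Suppose first that $h\ge\gamma^{-2}$ and $\Lambda_1\ge\Lambda_2$. Use the uniform distribution on the set $X$ above. For random $f$, the mean of $|\mathbb E_xf(x)\Psi(x)|^2$ is at most $1/|X|$, so we can fix an $f$ for which this quantity is at most $1/|X|$. For $|v|\le B$,
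$$\mathbb E|\langle v,\Psi\rangle-f|\ge1-\langle v,\mathbb Ef\Psi\rangle\ge1-Be^{-\Lambda/64}>2\epsilon,$$
because $\Lambda$ is large when $\gamma$ is small.

In the remaining cases we use Lemma 8. If $\Lambda_2\ge\Lambda_1$, take $k=1$. The bound in that lemma is then at least $\Lambda/3840$. Otherwise $h<\gamma^{-2}$ and $\Lambda_1>\Lambda_2$, and we take $k=\min(h,\lfloor(240\gamma)^{-2}\rfloor)=\Omega(h)$. The bound is then $\Omega(\sqrt h/\gamma)$, which is $\Omega(\Lambda)$ because $\sqrt h/\gamma\ge\Lambda_1$. In both cases $\log(2Bk/\epsilon)\le C\Lambda$, so the dimension is large enough.

For small $c$, the conclusion of Lemma 8 is therefore false. Hence some elementary $f$ satisfies
$$\max_x|\langle v,\Psi(x)\rangle-f(x)|>2\epsilon\qquad\text{for all }|v|\le B.$$
The domain of $f$ is finite, so we may restrict $v$ to a compact finite-dimensional ball. The loss is convex in $v$, and the minimax theorem gives the required distribution.

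**Part (b).** Apply part (a) to the tangent map $\Psi_0$. Let $W$ be the output weights, and let
$$L(x)=\langle W,\nabla N_{W(0)}(x)\rangle=\langle W-W(0),\nabla N_{W(0)}(x)\rangle.$$
As in Proposition 1, each unit moves by at most $\kappa=\eta n/\sqrt m$, and changes its activation on a fixed $x$ with probability at most $\kappa$. When it does so, $|W_j\cdot\bar x|\le\kappa$. Hence
$$\mathbb E|\hat N(x)-L(x)|\le\sqrt m\,\kappa^2\le\epsilon.$$

Averaging over the training run gives $\mathbb EL(x)=\langle v,\Psi_0(x)\rangle$, where
$$v(w)=\frac1{\sqrt m}\sum_js_j\,\mathbb E\big[W_j-W_j(0)\ \big|\ W_j(0)=w\big].$$
Thus $|v|\le\sqrt m\,\kappa=\eta n\le e^{c\Lambda}$. By Jensen's inequality and part (a), $\mathbb E|L(x)-f(x)|>2\epsilon$. It follows that $\mathbb E|\hat N(x)-f(x)|>\epsilon$. ∎
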